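# The price of maximality for quadratic-free sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intersection cut for a quadratic inequality is computed from a quadratic-free set, and it can only get deeper when that set grows. Muñoz and Serrano showed that every point violating the inequality lies in a maximal quadratic-free set with a closed-form description. We show that this cannot be extended from points to convex sets. For forms with $n$ positive and two negative eigenvalues, we construct a quadratic-free cone with $2n$ generators whose only maximal enlargement needs semidefinite representations of size $2^{\Omega(n^{1/13})}$. With three negative eigenvalues, the only maximal enlargement of a semidefinite representable cone may have no semidefinite representation. Already for the inequality $s_3\le s_1s_2$, it is NP-hard to approximate, within any factor, the cut coefficients of a maximal enlargement of a given second-order cone representable set. Finally, if planted clique is hard for polynomial-size circuits, intractability persists far from the set $\|x\|\le\|y\|$, $y\in\mathbb R^m$: it occurs for cones on which $\|x\|\ge m^\alpha\|y\|$, for any fixed $\alpha<1/8$. For $\alpha=1$ the sets of Muñoz and Serrano always suffice.

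## 1 Introduction

Cutting plane methods must balance the strength of a cut against the cost of computing it. For intersection cuts, both are governed by the choice of a single convex set.

Let $S\subseteq\mathbb R^d$ be closed and let $\bar s\notin S$. A simplex tableau provides rays $r_j$ and a *corner relaxation*
$$\Big\{t\ge0:\ \bar s+\sum_j t_jr_j\in S\Big\}.\tag{1}$$
In this paper, a set is *$S$-free* if it is closed and convex and its interior is non-empty and disjoint from $S$. An $S$-free set $C$ with $\bar s\in\operatorname{int}C$ gives the valid inequality
$$\sum_j\psi_C(r_j)\,t_j\ge1,\qquad \psi_C(r)=\inf\{1/t:\ t>0,\ \bar s+tr\in C\}.\tag{2}$$
Every $S$-free set $K$ lies in a maximal one, which we call a *completion* of $K$. Passing to a completion never weakens (2). This is the usual reason for studying only maximal sets.

Muñoz and Serrano [MS22] constructed maximal $S$-free sets when $S$ is given by one quadratic inequality. Their building block concerns
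$$Q=Q_{n,m}=\{(x,y)\in\mathbb R^n\times\mathbb R^m:\ \|x\|\le\|y\|\},$$
for which $C_\lambda=\{(x,y):\lambda^{\mathsf T}x\ge\|y\|\}$ is maximal $Q$-free whenever $\|\lambda\|=1$. Other diagonalizations of the quadratic give the sets $T^{-1}(C_\lambda)$, where $T$ is linear and preserves $\|x\|^2-\|y\|^2$. We call all of these *MS cones*. The sets of [MS22] are both maximal and cheap to use, and that paper proposes looking for further families.

We ask how rich such a family can be. Ideally, every quadratic-free set that is easy to compute with would have a completion that is also easy to compute with. Restricting attention to maximal sets would then cost nothing. We show that this fails, whichever completion is chosen.

### 1.1 Literature review

Intersection cuts are due to Tuy [Tuy64] and Balas [Bal71]; see [CCD+15] for the general theory of $S$-free sets. Averkov, Basu and Paat [ABP18] studied how complex a family of lattice-free sets must be in order to approximate all cuts.

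The sets of [MS22] were implemented in [CMS23]. Muñoz, Paat and Serrano then characterized all maximal quadratic-free sets through non-expansive functions, first in the homogeneous case [MPS25] and recently in general [MPS26]. These characterizations do not address the complexity of the maximal sets that contain a given set.

Recognizing a quadratic-free cone is hard, since it includes testing copositivity [MK87]. This remains true with two negative eigenvalues [SQP26]; see also [PV91]. Our question is different. The given set is known to be quadratic-free, and any completion is accepted.

We use several ideas from elsewhere. Our uniqueness criterion is a conic form of Fitzpatrick's theorem on the least convex representation of a maximal monotone operator [Fit88]; see also [MLS08]. Relaxing a sequence of absolute values to inequalities comes from [BN01], and reading digits with piecewise linear maps comes from [SS95]. Our size bounds rest on the theorems of Lee, Raghavendra and Steurer [LRS15] and Scheiderer [Sch18a]. Our use of planted clique is in the spirit of [BR13].

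### 1.2 Contribution

We prove four lower bounds. To our knowledge, they are the first on the complexity of completing a given quadratic-free set.

- A $Q_{n,2}$-free cone with $2n$ generators can have a unique completion of semidefinite size $2^{\Omega(n^{1/13})}$ (Theorem 2). As a consequence, there is a corner relaxation that one cut from a small non-maximal set solves, while all cuts (2) from maximal sets of polynomial size together close none of the gap (Corollary 1).
- A $Q_{29,3}$-free cone of semidefinite size at most $20$ can have a unique completion with no semidefinite representation (Theorem 3).
- Fix any quadratic inequality in normal form whose homogenization has at least two eigenvalues of each sign. It is NP-hard to decide whether a cut coefficient of the completion of a given second-order cone representable set is positive (Theorem 4). With exactly one eigenvalue of some sign, every maximal set comes from an MS cone (Proposition 3).
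- Every $Q_{n,m}$-free cone fits in an MS cone once its $y$-coordinates are divided by $m$ (Proposition 4). Under the non-uniform planted clique assumption, no family of maximal sets with efficiently computable coefficients achieves this with $m^\alpha$ in place of $m$, for any fixed $\alpha<1/8$ (Theorem 5).

### 1.3 Notation

Throughout, $n,m\ge1$, and $\|\cdot\|$ is the Euclidean norm (the Frobenius norm for matrices). For $w=(x,y)$ and $z=(\gamma,\beta)$ in $\mathbb R^{n+m}$ we write
$$[w,z]=\gamma^{\mathsf T}x-\beta^{\mathsf T}y,\qquad q(w)=[w,w].$$
Duals are taken with respect to this form: $D^*=\{w:[w,z]\ge0\ \ \forall z\in D\}$. Thus $D^{**}=D$ for a closed convex cone $D$.

The *(semidefinite) size* of a convex set is the least $N$ for which it is a linear image of an affine slice of the cone of $N\times N$ positive semidefinite matrices. It is infinite if there is no such $N$. A cone with $N$ generators has size at most $N$.

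For $U\subseteq\{1,\dots,k\}$, the vector $\delta(U)\in\{0,1\}^{\binom k2}$ marks the pairs separated by $U$. The cut polytope $\mathrm{CUT}_k$ is the convex hull of these vectors.

### 1.4 Outline

Section 2 develops criteria for a completion to be unique and to be large. Section 3 applies them to homogeneous quadratics. Section 4 treats a fixed quadratic, homogeneous or not. Section 5 considers cones far from $Q$, and Section 6 lists open questions. Two technical proofs are in the appendix.

## 2 Preliminaries

The function $q$ has no local minimum. Hence a closed convex set with non-empty interior is $Q$-free if and only if $q\ge0$ on it.

Call $\Gamma:\mathbb R^m\to\mathbb R^n$ *norm-preserving* if it is positively homogeneous and $\|\Gamma(\beta)\|=\|\beta\|$ for all $\beta$. For such a map, let
$$z_\beta=(\Gamma(\beta),\beta),\qquad Z_\Gamma=\{z_\beta:\beta\in\mathbb R^m\},\qquad C_\Gamma=Z_\Gamma^*.$$
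By Cauchy–Schwarz,
$$[(x,y),z_y]\ge0\quad\Longrightarrow\quad\|x\|\ge\|y\|,\tag{3}$$
so $q\ge0$ on $C_\Gamma$.

**Theorem 1** ([MPS25, Theorems 1.1 and 1.2]). *Every maximal $Q$-free set equals $C_\Gamma$ for a norm-preserving $\Gamma$ such that $\|\Gamma(\beta)-\Gamma(\beta')\|\le\|\beta-\beta'\|$ for all unit vectors $\beta,\beta'$.*

We will recognize MS cones as follows.

**Lemma 1.** *Let $V$ be an $(m+1)$-dimensional subspace on which $q$ has one positive and $m$ negative eigenvalues. Let $\Lambda$ be the closure of one of the two components of $V\cap\{q>0\}$. Then $\Lambda^*$ is an MS cone.*

*Proof.* The form $q$ is positive definite on the $[\cdot,\cdot]$-orthogonal complement of $V$. Diagonalizing $q$ on both subspaces gives a $q$-preserving map $T$ with $T(\Lambda)=\{(\rho e_1,\beta):\|\beta\|\le\rho\}$. The dual of this cone is $C_{e_1}$. ∎

### 2.1 Techniques for proving uniqueness

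A convex set that touches $Q$ cannot grow past the tangent hyperplane at the point of contact.

**Lemma 2.** *Suppose that $q\ge0$ on a convex set $C$, and that $z\in C$ satisfies $q(z)=0$. Then $[w,z]\ge0$ for all $w\in C$.*

*Proof.* For $0<t<1$ we have $0\le q((1-t)z+tw)=2t(1-t)[w,z]+t^2q(w)$. Divide by $t$ and let $t\to0$. ∎

With enough points of contact, no freedom is left.

**Definition 1.** A $Q$-free cone $K$ *pins* a norm-preserving map $\Gamma$ if $Z_\Gamma\subseteq K$.

**Proposition 1.** *If $K$ pins $\Gamma$, then $C_\Gamma$ is the only completion of $K$. If $K$ is also pointed, then $K^*$ pins $\Gamma$ as well.*

*Proof.* By Lemma 2, every $Q$-free set containing $K$ lies in $C_\Gamma$. In particular $C_\Gamma$ has non-empty interior, so it is $Q$-free by (3). This proves the first claim.

Dualizing $Z_\Gamma\subseteq K\subseteq Z_\Gamma^*$ gives $Z_\Gamma\subseteq K^*\subseteq C_\Gamma$. Hence $q\ge0$ on $K^*$, and $K^*$ has non-empty interior because $K$ is pointed. ∎

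### 2.2 Techniques for bounding the size

The *psd rank* of a non-negative matrix $M$ is the least $N$ such that $M_{ij}=\operatorname{tr}(A_iB_j)$ for some $N\times N$ positive semidefinite matrices $A_i,B_j$. We use three known facts.

- **(F1)** Take finitely many points $w_i\in C$ and affine functions $h_j$ with minimum $0$ on $C$. The psd rank of $(h_j(w_i))$ is at most the size of $C$. Equality holds for the slack matrix of a polytope, which is formed from its vertices and facets [FGP+15, Theorem 3.3].
- **(F2)** The non-negative matrices of a given shape with psd rank at most $N$ form a closed set [FGP+15, Theorem 2.12].
- **(F3)** The size of $\mathrm{CUT}_k$ is $2^{\Omega(k^{2/13})}$ [LRS15].

The next lemma, proved in the appendix, also covers maximal sets that only nearly contain $K$.

**Lemma 3.** *Let $K$ pin $\Gamma$. Let $M=([w_i,z_j])$ for finitely many $w_i\in C_\Gamma$ and $z_j\in Z_\Gamma$. There is an $\varepsilon>0$ with the following property: if every unit vector of $K$ is within distance $\varepsilon$ of a maximal $Q$-free set $C'$, then the size of $C'$ is at least the psd rank of $M$.*

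## 3 Large completions for homogeneous quadratics

By Proposition 1, we should look for a complicated map that is pinned by a simple cone.

### 3.1 Pinning absolute values

**Example 1.** Let $A\in\mathbb R^{n\times m}$ have rows $a_i$ and satisfy $A^{\mathsf T}A=I$. The pointed cone $\{(x,y):x_i\ge|a_i^{\mathsf T}y|\ \forall i\}$ pins $\Gamma(\beta)=(|a_i^{\mathsf T}\beta|)_i$. So does its dual, which is generated by the $2n$ vectors $(e_i,\pm a_i)$. Their common completion is
$$C_\Gamma=\Big\{(x,y):\ \sum_ix_i|a_i^{\mathsf T}\beta|\ge\beta^{\mathsf T}y\quad\forall\beta\Big\}.$$
For $A=I$ the three cones coincide, and we recover [MPS25, Example 2.3].

Now let the rows be $(e_i-e_j)/\sqrt m$ for $i<j$, together with $\mathbf 1/\sqrt m$. Set $y$ and the last coordinate of $x$ to zero. The resulting section of $C_\Gamma$ consists of all edge weights under which no cut of the complete graph is negative. ∎

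To obtain the same behavior with $m=2$, we nest the absolute values.

**Definition 2.** A *program* of length $p\ge m$ with input $\beta\in\mathbb R^m$ is a sequence of instructions
$$u_i=|\ell_i(\beta,u_1,\dots,u_{i-1})|,\qquad i=1,\dots,p,$$
where the $\ell_i$ are linear forms and $\ell_i=\beta_i$ for $i\le m$. We write $u(\beta)\in\mathbb R^p$ for the computed values. The *relaxation* of the program is the cone
$$\mathcal R=\{(\beta,u):\ u_i\ge|\ell_i(\beta,u)|,\ i=1,\dots,p\}.$$

The cone $\mathcal R$ is pointed, has non-empty interior, and is defined by $2p$ linear inequalities. Let $R\ge1$ be an integer that bounds the squared norms of the coefficient vectors of the $\ell_i$, and define
$$\omega_i=(4R)^{-i},\qquad\Delta(\beta,u)=\sum_{i=1}^p\omega_i\big(u_i^2-\ell_i(\beta,u)^2\big).$$
Clearly $\Delta\ge0$ on $\mathcal R$, and $\Delta(\beta,u(\beta))=0$. The weights are chosen to give $\Delta$ the right eigenvalues. We verify this in the appendix.

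**Lemma 4.** *The following hold.*

*(a) $\|\beta\|^2+\Delta(\beta,u)\ge\frac23\big(\|\beta\|^2+\sum_i\omega_iu_i^2\big)$ for all $(\beta,u)$.*

*(b) There are invertible matrices $A,W$ and a matrix $M$ such that $\Delta(\beta,u)=\|A(u-M\beta)\|^2-\|W\beta\|^2$.*

**Proposition 2.** *For every program of length $n$ with $m$ inputs, a linear isomorphism maps $\{(\beta,u(\beta)):\beta\in\mathbb R^m\}$ onto a set $Z_\Gamma$, where $\Gamma$ is pinned by a $Q_{n,m}$-free cone with $2n$ generators.*

*Proof.* Use the coordinates $x=A(u-M\beta)$ and $y=W\beta$, in which $\Delta$ becomes $q$. The set in question contains exactly one point for each $y$, is closed under positive scaling, and lies in $\{q=0\}$. It is therefore $Z_\Gamma$ for a norm-preserving $\Gamma$.

The cone $\mathcal R$ pins $\Gamma$, and so does $\mathcal R^*$ by Proposition 1. By Farkas' lemma, $\mathcal R^*$ is generated by $2n$ vectors. ∎

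### 3.2 Two negative eigenvalues

Two inputs are enough to list all cuts of a graph. One input fixes the scale, and the other stores a node set in its ternary digits.

Let $m\ge2$, $\sigma=|\beta_1|$ and $v_0=|\beta_2|$. For $i=1,\dots,k$, put
$$b_i=\tfrac12\big(\sigma+|3v_{i-1}-\sigma|-|3v_{i-1}-2\sigma|\big),\qquad v_i=3v_{i-1}-2b_i,$$
and for $i<j$ put $c_{ij}=|b_i-b_j|$. With one instruction for each absolute value, this is a program of length $m+2k+\binom k2$. Its coefficients are rational and have $O(k)$ bits. We call it the *cut program*. Note that $\sigma$ and the $c_{ij}$ are coordinates of $u$.

**Lemma 5.** *For every input, $c\in\sigma\,\mathrm{CUT}_k$. For $U\subseteq\{1,\dots,k\}$, the input $\beta^U=(1,\sum_{i\in U}2\cdot3^{-i},0,\dots,0)$ gives $\sigma=1$ and $c=\delta(U)$.*

*Proof.* The number $b_i$ is the point of $[0,\sigma]$ closest to $3v_{i-1}-\sigma$. Therefore
$$c=\int_0^\sigma\delta(\{i:b_i>\theta\})\,d\theta\in\sigma\,\mathrm{CUT}_k.$$
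On input $\beta^U$, suppose that $v_{i-1}=\sum_{j\in U,\,j\ge i}2\cdot3^{i-1-j}$, which holds for $i=1$. If $i\in U$, then $v_{i-1}\ge2/3$ and $b_i=1$. Otherwise $v_{i-1}\le1/3$ and $b_i=0$. In both cases $v_i$ has the corresponding form. By induction, $b$ is the indicator vector of $U$. ∎

**Theorem 2.** *There is a constant $\kappa>0$ such that, for all large $n$, some $Q_{n,2}$-free cone $K$ with $2n$ generators has the following properties.*

*(a) It has exactly one completion, and this completion has size at least $2^{\kappa n^{1/13}}$.*

*(b) For some $\varepsilon>0$ depending on $n$, the same bound holds for every maximal $Q_{n,2}$-free set that is within distance $\varepsilon$ of every unit vector of $K$.*

*Proof.* Take the largest $k$ with $2+2k+\binom k2\le n$, so that $k=\Theta(\sqrt n)$. Pad the cut program with two inputs to length $n$ by appending copies of its first instruction. Let $K$ and $\Gamma$ be given by Proposition 2. By Proposition 1, $C_\Gamma$ is the only completion of $K$.

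Let $a^{\mathsf T}c\le a_0$ define a facet of $\mathrm{CUT}_k$. By Lemma 5, the linear function $a_0\sigma-a^{\mathsf T}c$ is non-negative on $Z_\Gamma$. It thus equals $[w,\cdot\,]$ for some $w\in C_\Gamma$. At the point of $Z_\Gamma$ that comes from $\beta^U$, its value is $a_0-a^{\mathsf T}\delta(U)$.

Hence the slack matrix of $\mathrm{CUT}_k$ has the form required in Lemma 3. By (F1) and (F3), its psd rank is $2^{\Omega(k^{2/13})}$. Lemma 3 now gives (b), which includes the bound in (a). ∎

The loss cannot be recovered by using many small maximal sets at once.

**Corollary 1.** *For all large $n$, there is a corner relaxation (1) with $S=Q_{n,2}$ and rays $r_0,\dots,r_{2n}$ such that:*

*(a) the minimum of $t_0$ is $1$, and $t_0\ge1$ is the cut (2) of a $Q$-free set of size at most $2n$;*

*(b) some $t\ge0$ with $t_0=0$ satisfies every cut (2) from a maximal $Q$-free set of size less than $2^{\kappa n^{1/13}}$.*

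*Proof.* Let $r_1,\dots,r_{2n}$ generate the cone $K$ of Theorem 2. Choose $\bar s\in\operatorname{int}K$ and let $r_0=-\bar s$. The cut from $K$ is $t_0\ge1$. The point $t=(1,0,\dots,0)$ is feasible because $0\in Q$. This proves (a).

By Carathéodory's theorem, there is a $\mu$ such that every unit vector of $K$ is a non-negative combination of $r_1,\dots,r_{2n}$ with coefficient sum at most $\mu$. Put $\eta=\varepsilon/(\mu\|\bar s\|)$.

Let $C'$ be maximal with $\bar s\in\operatorname{int}C'$, and suppose that $\psi_{C'}(r_j)\le\eta$ for all $j\ge1$. By Theorem 1, $C'$ is a cone, so it contains $r_j+\eta\bar s$ for all $j\ge1$. It is therefore within distance $\varepsilon$ of every unit vector of $K$, and Theorem 2(b) applies.

Thus every smaller maximal set has $\psi_{C'}(r_j)>\eta$ for some $j\ge1$. Its cut is satisfied by $t=(0,1/\eta,\dots,1/\eta)$. ∎

**Remark 1.** The proof also shows that neither unboundedness nor contact with $Q$ is needed. The polytope $\operatorname{conv}\{\bar s,\bar s+r_1/\eta,\dots,\bar s+r_{2n}/\eta\}$ is disjoint from $Q$, and all of its completions have size at least $2^{\kappa n^{1/13}}$.

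### 3.3 Three negative eigenvalues

With one more negative eigenvalue, completion can turn a sum-of-squares condition into a non-negativity condition.

**Theorem 3.** *There is a $Q_{29,3}$-free cone of size at most $20$ whose only completion has no semidefinite representation.*

*Proof.* For $\xi\in\mathbb R^3$, let $\nu(\xi)\in\mathbb R^{28}$ list the monomials of degree six, scaled so that $\nu(\xi)^{\mathsf T}\nu(\xi')=(\xi^{\mathsf T}\xi')^6$. Define a norm-preserving map by
$$\Gamma(\beta)=\Big(\sqrt{5/6},\ \sqrt{1/6}\,\nu(\beta)\Big)\qquad\text{for }\|\beta\|=1.$$
To $w=(x_0,x',y)\in\mathbb R\times\mathbb R^{28}\times\mathbb R^3$ associate the polynomial
$$p_w(\xi)=\sqrt{5/6}\,x_0+\sqrt{1/6}\,x'^{\mathsf T}\nu(\xi)-y^{\mathsf T}\xi.$$
The map $w\mapsto p_w$ is linear and injective. The set $C_\Gamma$ consists of the $w$ for which $p_w\ge0$ on the unit sphere. Let
$$K=\{w:\ p_w\text{ is a sum of squares}\}\subseteq C_\Gamma.$$
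This is a closed convex cone. There are $20$ monomials of degree at most three, so Gram matrices show that its size is at most $20$.

For a unit vector $\beta$,
$$p_{z_\beta}(\xi)=\tfrac56+\tfrac16(\beta^{\mathsf T}\xi)^6-\beta^{\mathsf T}\xi.$$
By the AM–GM inequality, this is a non-negative polynomial in the single variable $\beta^{\mathsf T}\xi$. It is therefore a sum of squares, and $Z_\Gamma\subseteq K$. The polynomials $1$, $(\beta^{\mathsf T}\xi)^6$ and $p_{z_\beta}$ span the space of all $p_w$, so $K$ has non-empty interior. Thus $K$ pins $\Gamma$, and $C_\Gamma$ is its only completion.

The section of $C_\Gamma$ by $x_0=0$, $y=0$ is the cone of non-negative ternary sextic forms. This cone has no semidefinite representation [Sch18a, Corollary 4.25], so neither does $C_\Gamma$. ∎

**Remark 2.** No semialgebraic maximal set with $m\le2$ behaves in this way. The points $z_\beta$ with $\|\beta\|=1$ are exactly the points of $C_\Gamma$ with $\|x\|=\|y\|=1$. For $m\le2$ they form a semialgebraic set of dimension at most one, whose closed convex hull is semidefinite representable [Sch18b]. This property passes to the dual cone $C_\Gamma$.

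## 4 Completions for a fixed quadratic

We now fix the inequality and allow linear and constant terms. Suppose that its homogenization has $n\ge1$ positive and $m\ge1$ negative eigenvalues. After an affine change of variables, and after dropping variables that do not occur, it has the *normal form* $S=Q_{n,m}\cap H$. Here either $H=\mathbb R^{n+m}$, or $H=\{w:h(w)=1\}$ with
$$h(x,y)=y_m,\qquad h(x,y)=x_n,\qquad\text{or}\qquad h(x,y)=x_n-y_m.\tag{4}$$
In this section, $S$-free sets are subsets of $H$, and their interiors are taken in $H$.

**Example 2.** Let $n=m=2$ and $h=x_2-y_2$. In the variables $s_1=y_1+x_1$, $s_2=y_1-x_1$ and $s_3=x_2+y_2$, the set $S$ is $\{s\in\mathbb R^3:s_3\le s_1s_2\}$. ∎

We distinguish two cases.

### 4.1 Case 1: $n=1$ or $m=1$

Here the cones of [MS22] already account for every completion. This is an easy consequence of Theorem 1.

**Proposition 3.** *If $\min\{n,m\}=1$, every maximal $S$-free set is the intersection of $H$ with an MS cone.*

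*Proof.* Every maximal $S$-free set is the intersection of $H$ with a maximal $Q$-free set, namely any completion of its closed conic hull [MPS26, Lemma 1]. It therefore suffices to consider $S=Q$.

If $n=1$, the complement of $Q$ has two convex components, and their closures are $C_1$ and $C_{-1}$.

If $m=1$, Theorem 1 shows that a maximal set has the form $\{z_1,z_{-1}\}^*$. Its interior is non-empty, so $z_{-1}\ne-z_1$. Consequently $[z_1,z_{-1}]=1+\Gamma(1)^{\mathsf T}\Gamma(-1)>0$. Apply Lemma 1 to the cone generated by $z_1$ and $z_{-1}$. ∎

### 4.2 Case 2: $n\ge2$ and $m\ge2$

In fixed dimension there is no room for all the values of a program. We keep one linear function of them and let a single norm account for the rest.

**Theorem 4.** *Fix $S=Q_{n,m}\cap H$ in normal form with $n,m\ge2$. There is a fixed ray $r$ for which the following problem is NP-hard.*

*The input is an $S$-free set $K$ that has a unique completion $C$, and a rational point $\bar s$ in the interior of $K$. The set $K$ is given as the projection of a set defined by linear constraints and one second-order cone constraint, with rational data. The task is to decide whether $\psi_C(r)>0$.*

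*In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\psi_C(r)$ within any factor.*

*Proof.* We reduce from Max-Cut. Given a graph with $k$ nodes and edge set $E\ne\emptyset$, and an integer $0\le g\le|E|$, we must decide whether some cut has more than $g$ edges.

Take the cut program with $m$ inputs and let $p$ be its length. Define
$$f(u)=\frac{\omega_p}{2|E|}\Big(\sum_{ij\in E}c_{ij}-g\sigma\Big),\qquad F(\beta)=f(u(\beta)).$$
By Lemma 5, $F\le0$ everywhere if the answer is no, and $F(\beta^U)>0$ for some $U$ if the answer is yes. The same lemma gives $|F(\beta)|\le|\beta_1|$.

**The cone.** By Cauchy–Schwarz, $f(u)^2\le\frac12\omega_p^2\|u\|^2$. Lemma 4(a) then shows that
$$P(y,u)=\|y\|^2+\Delta(y,u)-f(u)^2$$
is positive definite. Let
$$D=\Big\{(x,y):\ \exists u\ \text{ with }\ (y,u)\in\mathcal R,\quad x_1=f(u),\quad x_n\ge\sqrt{P(y,u)}\Big\}.$$
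This convex cone is closed, since $\|u\|$ is bounded by a multiple of $x_n$. Its description has polynomial length. On $D$ we have
$$\|x\|^2\ge x_1^2+x_n^2\ge\|y\|^2+\Delta(y,u)\ge\|y\|^2.$$

To find an interior point, take $y=e_m$ and set $u_i=|\ell_i(y,u)|+1$ recursively. Let $x_1=f(u)$ and $x_n=2+P(y,u)$, and set the other $x_i$ to zero. All inequalities are strict and $f$ is a non-zero linear form, so $(x,y)\in\operatorname{int}D$. Each function in (4) is positive at this point. Scaling it into $H$ gives $\bar s$ in polynomial time.

Choosing $u=u(\beta)$ shows that $D$ pins
$$\Gamma(\beta)=\Big(F(\beta),\,0,\dots,0,\,\sqrt{\|\beta\|^2-F(\beta)^2}\Big).$$

**The completion.** Let $K=D\cap H$. Call $\beta$ *admissible* if $H=\mathbb R^{n+m}$ or $h(z_\beta)\ge0$. Since $|F(\beta)|\le|\beta_1|$ and $m\ge2$, the last coordinate of $\Gamma(\beta)$ is at least $|\beta_m|$. Hence every $\beta$ is admissible, except when $h=y_m$, where the condition is $\beta_m\ge0$. We claim that
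$$C=\{w\in H:\ [w,z_\beta]\ge0\ \text{ for all admissible }\beta\}$$
is the only completion of $K$. For $H=\mathbb R^{n+m}$ this is Proposition 1, so assume that $H$ is a hyperplane.

The $y_1$-axis is parallel to $H$, and $q$ is strictly concave along it. Thus $q$ has no local minimum on $H$. It follows that a closed convex subset of $H$ with non-empty interior is $S$-free exactly when $q\ge0$ on it. In particular, $K$ is $S$-free.

Let $C'\supseteq K$ be $S$-free. Then $q\ge0$ on the closed conic hull of $C'$. For admissible $\beta$ and $\theta>0$, the point $z_\beta+\theta\bar s$ lies in $D$ and has $h>0$, so it belongs to this hull. Hence so does $z_\beta$, and Lemma 2 gives $C'\subseteq C$.

Conversely, if $(x,y)\in C$, then $\beta=y$ is admissible, and (3) gives $q(x,y)\ge0$. Thus $C$ is $S$-free, which proves the claim.

**The ray.** Let $r=(-e_1,0)$, which is parallel to $H$ because $n\ge2$. We have $\psi_C(r)=0$ if and only if $r$ is a recession direction of $C$. This happens if and only if $[r,z_\beta]=-F(\beta)\ge0$ for all admissible $\beta$. Every $\beta^U$ is admissible. Therefore $\psi_C(r)>0$ exactly when the answer is yes. ∎

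**Remark 3.** The positive values of $\psi_C(r)$ in this reduction can be exponentially small. Theorem 4 concerns relative error, and it does not claim strong NP-hardness.

## 5 On cones far from the quadric

The sets constructed so far touch $Q$, or almost do. One may hope that shrinking a set first leaves enough room for a simple completion.

**Definition 3.** For $L\ge1$, a $Q$-free cone is *$L$-deep* if $\|x\|\ge L\|y\|$ on it.

These are exactly the cones obtained from $Q$-free cones by dividing the $y$-coordinates by $L$. For large $L$ the hope is justified, provided that we may choose the diagonalization.

**Proposition 4.** *Every $m$-deep $Q_{n,m}$-free cone $K$ lies in an MS cone.*

*Proof.* Let $C_\Gamma$ be a completion of $\{(x,my):(x,y)\in K\}$. Then $(\Gamma(\beta)/m,\beta)\in K^*$ for all $\beta$. For $\|\beta\|\le1$, the cone $K^*$ therefore contains
$$w(\beta)=\sum_{i=1}^m\sum_{\pm}\frac{1\pm\beta_i}{2}\Big(\frac{\Gamma(\pm e_i)}{m},\ \pm e_i\Big)=(a+M\beta,\ \beta),$$
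where $a$ and $M$ do not depend on $\beta$. The weights sum to $m$, so $\|a+M\beta\|\le1$. Also $a\ne0$, since $K^*$ contains no line.

By the parallelogram law, $\|M\beta\|^2\le1-\|a\|^2<1$ for unit $\beta$. Thus $q$ is negative definite on $\{(M\beta,\beta):\beta\in\mathbb R^m\}$ and positive at $(a,0)$. The span $V$ of the $w(\beta)$ is therefore as in Lemma 1.

The cone generated by the $w(\beta)$ contains $(a,0)$, and $q\le0$ on its boundary in $V$. So it contains the whole component of $V\cap\{q>0\}$ through $(a,0)$. The closure $\Lambda$ of this component lies in $K^*$, and hence $K\subseteq\Lambda^*$. ∎

We next show that a polynomial loss is unavoidable for every tractable family of maximal sets. Since we cannot rely on uniqueness here, we use a property that all completions share. By Theorem 1, their inequalities are parametrized by a Lipschitz map of $m$ variables. This keeps the coefficient of a random ray small, while containing $K$ will force the coefficient of a structured ray to be large.

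**Assumption PC.** For some fixed $0<\delta<1/2$, no polynomial-size circuits distinguish, with error probability $o(1)$, the random graph $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^\delta\rceil$ random nodes.

**Theorem 5.** *Assume PC and fix $0<\alpha<1/8$. There is a sequence of $m^\alpha$-deep $Q_{n,m}$-free cones $K$, with $m\to\infty$ and $n\le m^{O(1)}$, such that:*

*(a) each $K$ has a rational semidefinite representation of polynomial length and contains $\bar s=(e_1,0)$ in its interior;*

*(b) however the completions $C\supseteq K$ are chosen, no polynomial-size circuits approximate $\psi_C$ on $\{0,\pm1\}^{n+m}$ within a constant factor.*

*Proof.* Choose $0<a<1/6$ with $a/(1+2a)>\alpha$. For large $N$, put
$$k=\lceil N^\delta\rceil,\qquad L=\lceil k^a\rceil,\qquad\tau=1/\lceil8L\sqrt k\rceil,\qquad s=\tau^{-2}.$$
We use the restricted isometry property of random sign matrices [BDDW08]. For some $m=\Theta(s\log N)$, it provides a rational multiple $\Phi$ of an $m\times N$ sign matrix such that
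$$\tfrac12\|v\|\le\|\Phi v\|\le\|v\|\quad\text{whenever $v$ has at most $s$ non-zero entries.}\tag{5}$$
Since $m=k^{1+2a+o(1)}$, we have $L\ge m^\alpha$ for large $N$.

**The cone.** Let $n=1+N^2$, and write vectors of $\mathbb R^n$ as $(\rho,X)$ with $X\in\mathbb R^{N\times N}$. Let $D$ consist of the $(\rho,X,\beta)$ for which $X$ is symmetric and some $u\in\mathbb R^N$ satisfies
$$\|\beta\|\le2L\rho,\qquad\operatorname{tr}X\le\rho,\qquad\begin{pmatrix}\rho&u^{\mathsf T}\\u&X\end{pmatrix}\succeq0,\qquad u\ge\frac{\Phi^{\mathsf T}\beta}{2L}-\tau\rho\mathbf 1.\tag{6}$$
Put $K=D^*$. All variables in (6) are bounded by a multiple of $\rho$. Hence $D$ is closed, $K^*=D$, and $\bar s\in\operatorname{int}K$. The system is strictly feasible at $\rho=1$, $X=I/(2N)$, $u=0$, $\beta=0$. Conic duality then gives the representation claimed in (a).

To see that $K$ is $L$-deep, let $\theta\in\mathbb R^m$ be a unit vector. By (5), any $s$ entries of $\Phi^{\mathsf T}\theta$ have norm at most $1$. Fewer than $s$ entries can therefore exceed $\tau$. It follows that the positive part $u=(\Phi^{\mathsf T}\theta-\tau\mathbf 1)_+$ has norm at most $1$.

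Thus $(1,uu^{\mathsf T},2L\theta)\in D$ and $\|(1,uu^{\mathsf T})\|\le2$. Every $(x,y)\in K$ consequently satisfies $2\|x\|\ge2L\theta^{\mathsf T}y$ for all unit $\theta$, as required.

**The coefficients.** Let $C=C_\Gamma$ be any completion, with $\Gamma$ as in Theorem 1. Then $Z_\Gamma\subseteq K^*=D$. For unit $\beta$, write $\Gamma(\beta)=(\rho,X)$ and $Y(\beta)=X/\rho$. From (6) and $\|\Gamma(\beta)\|=1$ we get
$$\frac1{2L}\le\rho\le1,\qquad Y(\beta)\succeq0,\qquad\|Y(\beta)\|\le\operatorname{tr}Y(\beta)\le1.$$
For two unit vectors we have $Y-Y'=\big(X-X'+(\rho'-\rho)Y'\big)/\rho$. Since $\Gamma$ is non-expansive,
$$\|Y(\beta)-Y(\beta')\|\le4L\|\beta-\beta'\|.\tag{7}$$

Encode a graph as a symmetric matrix $G$ with zero diagonal, entries $1$ on edges, and entries $-1$ on non-edges. For the ray $r_G=(0,-G,0)$,
$$\psi_C(r_G)=\max\Big\{0,\ \max_{\|\beta\|=1}\langle G,Y(\beta)\rangle\Big\}.$$
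Let $t=4\sqrt{m\ln N}$.

**Random graphs.** For fixed $\beta$, the quantity $\langle G,Y(\beta)\rangle=2\sum_{i<j}G_{ij}Y_{ij}$ is a sum of independent signs whose squared weights add up to at most $2$. By Hoeffding's inequality, it exceeds $t$ with probability at most $e^{-t^2/4}=N^{-4m}$.

The unit sphere has a $1/(4LN)$-net with at most $(1+8LN)^m\le N^{3m}$ points. Take a union bound over this net, and use (7) and $\|G\|\le N$. With probability $1-o(1)$,
$$\psi_C(r_G)\le t+1.\tag{8}$$

**Planted graphs.** Condition on the clique $U$, and let $\beta=\Phi\mathbf 1_U/\|\Phi\mathbf 1_U\|$. Let $u$ accompany $z_\beta$ in (6). By (5) and $\rho\le1$,
$$\mathbf 1_U^{\mathsf T}u\ge\frac{\|\Phi\mathbf 1_U\|}{2L}-\tau k\ge\frac{\sqrt k}{4L}-\frac{\sqrt k}{8L}=\frac{\sqrt k}{8L}.$$
Since $Y(\beta)\succeq uu^{\mathsf T}/\rho^2$, we obtain $\mathbf 1_U^{\mathsf T}Y(\beta)\mathbf 1_U\ge k/(64L^2)$. The diagonal accounts for at most $1$ of this sum.

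The pairs not contained in $U$ carry independent signs. By Hoeffding's inequality, they contribute at least $-t$ to $\langle G,Y(\beta)\rangle$ with probability $1-o(1)$. In that event,
$$\psi_C(r_G)\ge\frac{k}{64L^2}-1-t.\tag{9}$$

Finally, $t=\Theta(L\sqrt k\log N)$. The ratio of the bounds in (9) and (8) is therefore $\Omega(k^{1/2-3a}/\log N)$, which tends to infinity. Circuits approximating $\psi_C$ within a constant factor would distinguish the two distributions, contrary to PC. ∎

## 6 Summary and future work

For a single violating point, [MS22] obtains maximality and efficiency together. We have shown that they cannot always be obtained together for a prescribed convex set. Completion can cause a superpolynomial increase in size, destroy semidefinite representability, and make cut coefficients NP-hard to approximate. A search for stronger families of efficiently computable cuts should therefore include non-maximal sets, such as the small cones constructed here.

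Several questions remain open. Under Assumption PC, the depth that guarantees a tractable completion lies between $m^{1/8-o(1)}$ and $m$, and we do not know the right exponent. Corollary 1 concerns one round of cuts of the form (2), and it would be interesting to bound the number of cuts needed over many rounds. Finally, our examples are designed for the worst case. It would be useful to identify structured quadratics for which small completions always exist.

## References

[ABP18] G. Averkov, A. Basu, J. Paat. Approximation of corner polyhedra with families of intersection cuts. *SIAM J. Optim.* 28, 2018.

[Bal71] E. Balas. Intersection cuts—a new type of cutting planes for integer programming. *Oper. Res.* 19, 1971.

[BDDW08] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28, 2008.

[BN01] A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.

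[BR13] Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

[CCD+15] M. Conforti, G. Cornuéjols, A. Daniilidis, C. Lemaréchal, J. Malick. Cut-generating functions and $S$-free sets. *Math. Oper. Res.* 40, 2015.

[CMS23] A. Chmiela, G. Muñoz, F. Serrano. On the implementation and strengthening of intersection cuts for QCQPs. *Math. Program.* 197, 2023.

[FGP+15] H. Fawzi, J. Gouveia, P. Parrilo, R. Robinson, R. Thomas. Positive semidefinite rank. *Math. Program.* 153, 2015. arXiv:1407.4095.

[Fit88] S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.* 20, 1988.

[LRS15] J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

[MK87] K. Murty, S. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Math. Program.* 39, 1987.

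[MLS08] J.-E. Martínez-Legaz, B. F. Svaiter. Minimal convex functions bounded below by the duality product. *Proc. Amer. Math. Soc.* 136, 2008.

[MPS25] G. Muñoz, J. Paat, F. Serrano. A characterization of maximal homogeneous-quadratic-free sets. *Math. Program.*, 2025. arXiv:2211.05185.

[MPS26] G. Muñoz, J. Paat, F. Serrano. A characterization of maximal inhomogeneous-quadratic-free sets. arXiv:2605.30602, 2026.

[MS22] G. Muñoz, F. Serrano. Maximal quadratic-free sets. *Math. Program.* 192, 2022. arXiv:1911.12341.

[PV91] P. Pardalos, S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.* 1, 1991.

[Sch18a] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* 2, 2018. arXiv:1612.07048.

[Sch18b] C. Scheiderer. Semidefinite representation for convex hulls of real algebraic curves. *SIAM J. Appl. Algebra Geom.* 2, 2018.

[SQP26] Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731, 2026.

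[SS95] H. Siegelmann, E. Sontag. On the computational power of neural nets. *J. Comput. System Sci.* 50, 1995.

[Tuy64] H. Tuy. Concave programming under linear constraints. *Soviet Math. Dokl.* 5, 1964.

## A Appendix

*Proof of Lemma 3.* By Theorem 1, $C'=C_{\Gamma'}$ for a norm-preserving $\Gamma'$. Write $z'_\beta=(\Gamma'(\beta),\beta)$.

Let $\beta$ be a unit vector. The point $z_\beta\in K$ has norm $\sqrt2$ and $C'$ is a cone, so some $w\in C'$ satisfies $\|w-z_\beta\|\le\sqrt2\varepsilon$. Then
$$0\le[w,z'_\beta]\le[z_\beta,z'_\beta]+2\varepsilon=-\tfrac12\|\Gamma(\beta)-\Gamma'(\beta)\|^2+2\varepsilon.$$
Hence $\|z_\beta-z'_\beta\|\le2\sqrt\varepsilon$.

Fix $\bar w\in\operatorname{int}C_\Gamma$. There is a $\mu>0$ such that $[\bar w,z_\beta]\ge\mu$ for all unit $\beta$. Put $w'_i=w_i+\varepsilon^{1/4}\bar w$. For unit $\beta$,
$$[w'_i,z'_\beta]\ge\mu\varepsilon^{1/4}-2\sqrt\varepsilon\,\|w'_i\|.$$
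This is non-negative for small $\varepsilon$, and then $w'_i\in C'$.

Let $z'_j\in Z_{\Gamma'}$ have the same $\beta$-coordinates as $z_j$. Each function $[\,\cdot\,,z'_j]$ has minimum $0$ on $C'$. By (F1), the size of $C'$ is at least the psd rank of $M'=([w'_i,z'_j])$. As $\varepsilon\to0$, the matrix $M'$ tends to $M$, uniformly over the sets $C'$ under consideration. By (F2), its psd rank is at least that of $M$ once $\varepsilon$ is small enough. ∎

*Proof of Lemma 4.* (a) By Cauchy–Schwarz, $\ell_i^2\le R\big(\|\beta\|^2+\sum_{j<i}u_j^2\big)$. With $\omega_0=1$, we have for every $j\ge0$
$$R\sum_{i>j}\omega_i\le\frac{R\,\omega_j}{4R-1}\le\frac{\omega_j}3.$$
Summing gives $\sum_i\omega_i\ell_i^2\le\frac13\big(\|\beta\|^2+\sum_{j\ge1}\omega_ju_j^2\big)$, which is (a).

(b) By (a), the form $\Delta(0,\cdot)$ is positive definite. Completing the square gives
$$\Delta(\beta,u)=\|A(u-M\beta)\|^2-\beta^{\mathsf T}B\beta,$$
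with $A$ invertible and $B$ symmetric. Since $\Delta(\beta,u(\beta))=0$, we have $\beta^{\mathsf T}B\beta=\|A(u(\beta)-M\beta)\|^2\ge0$.

Suppose that this value is zero. Then $u(\beta)=M\beta$, so at $(\beta,u(\beta))$ we have, for every $j$,
$$0=\frac12\frac{\partial\Delta}{\partial u_j}=\omega_ju_j-\sum_{i>j}\omega_i\,\ell_i\,\frac{\partial\ell_i}{\partial u_j}.$$
At this point $|\ell_i|=u_i$. Downward induction from $j=p$ therefore gives $u(\beta)=0$. The first $m$ instructions then give $\beta=0$. Hence $B$ is positive definite, and we take $W=B^{1/2}$. ∎
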